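# Ultrametric Learning with Two Queries by a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freivalds and Zeugmann proved that an ultrametric algorithm can learn a certain class of recursive functions, built on the Fano plane, with two value queries, while a nondeterministic algorithm needs three. We give a simpler proof. Our learner branches once, uses only the amplitudes $1$ and $-1$, and has at most two leaves. Its correctness follows from one telescoping sum. The proof applies without change to every finite projective plane, which settles a question left open by Freivalds and Zeugmann.

## 1. Introduction

Inductive inference, which goes back to Gold [8], asks how a program for a recursive function $f$ can be found from finitely many values of $f$. In query learning (cf. Angluin [1]) the learner decides which information it gets. A *query inference machine* (abbr. QIM) asks for values $f(x)$ at arguments of its choice, then outputs a program and stops. Only the queries are counted.

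Let $\mathcal R$ be the set of all recursive functions over $\mathbb N=\{0,1,2,\ldots\}$, and fix a Gödel numbering $\varphi$ of the partial recursive functions (cf. Rogers [10]). An output $j$ is *correct* for $f$ if $\varphi_j=f$.

**Definition 1.** A nondeterministic QIM *learns* $f$ if some computation path gives a correct output and no path gives an incorrect one.

Freivalds [5] introduced *ultrametric* algorithms, in which $p$-adic amplitudes take the place of probabilities. Freivalds and Zeugmann [6, 7] showed that such algorithms can ask fewer queries than nondeterministic ones. Their main result [6, Theorem 9] says that, for each prime $p$, two queries suffice to learn a class $\mathcal U_7$ with $p$-probability 1.

Theirs is the only proof we know of. It branches over the seven lines of the Fano plane and the three pairs of points on each line. The paths are then joined according to a table of eight answer patterns, with fractional amplitudes chosen so that six patterns cancel. The output is read from a register shared by three paths. A further layer handles the planes of orders 3 and 4, and the general case is left open.

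We keep their idea of letting paths with two queries cancel one another, but we do not test the lines. Instead, we start from the guess suggested by $f(0)$ and revise it twice. Each revision subtracts the old guess and adds the new one, so only the last guess remains. This removes the table, the fractions, the registers, and all dependence on $p$. The tools are familiar: competing programs are run in parallel, as is common in inductive inference (cf. Case and Smith [4]), and summing the revisions of a guess resembles the mind change technique for bounded queries (cf. Beigel [3]).

The whole proof consists of Lemma 1 and the proof of Theorem 2. The other results supply the nondeterministic lower bound and two complements.

## 2. $p$-adic Numbers and Ultrametric Algorithms

Let $p$ be a prime. A nonzero rational number $x=p^k a/b$, where $p$ divides neither of the integers $a,b$, has *$p$-norm* $\|x\|_p=p^{-k}$, and $\|0\|_p=0$. The $p$-adic numbers are the completion of $\mathbb Q$ under this norm. Our learner needs only $\|0\|_p=0$ and $\|1\|_p=1$.

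We recall the model from [6]. The computation of a *$p$-ultrametric QIM* on $f$ is a finite directed acyclic graph with a root. Its edges carry $p$-adic numbers called *amplitudes*, and those leaving any inner node add up to 1. A deterministic step, such as following the answer that $f$ gives to a query, has amplitude 1.

The *total amplitude* of a leaf is the sum, over all paths from the root to that leaf, of the product of the amplitudes along the path. Its $p$-norm is the *$p$-probability* of the leaf. Outputs are made at the leaves. As in the proof of [6, Theorem 9], a leaf of total amplitude 0 makes no output.

**Definition 2.** A $p$-ultrametric QIM *learns $\mathcal U\subseteq\mathcal R$ with $p$-probability 1 with $k$ queries* if no path asks more than $k$ queries and, for every $f\in\mathcal U$,

1. the $p$-probabilities of the leaves with a correct output add up to at least 1, and
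2. no incorrect output is made.

We call a QIM *register-free* if each path determines its steps and the name of its leaf from its own answers alone, and the name of a leaf determines its output. The learner below obeys this additional restriction.

## 3. Results

The *Fano plane* has the point set $X=\{0,\ldots,6\}$ and the seven lines $\{i,i+1,i+3\}$ modulo 7. Two distinct points lie on exactly one line, and any two lines meet. The following fact is classical. We prove it by the kind of double counting that Goodman [9] used for triangles.

**Lemma 1.** *Every red-blue coloring of $X$ has a monochromatic line.*

*Proof.* Otherwise each line contains exactly two pairs of differently colored points. With $r$ red points this gives $r(7-r)=14$. But $r(7-r)\le 12$. ∎

For $v=2^s$ or $v=3^s$, write $e(v)=s$. The class $\mathcal U_7$ consists of all $f\in\mathcal R$ such that

- **(A)** $f(X)\subseteq\{2^s,3^t\}$ for some $s,t\ge1$, and
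- **(B)** if $f$ has a constant value $v$ on a line, then $\varphi_{e(v)}=f$.

These are Conditions (1)–(3) and (4)–(17) of [6], respectively.

We first include the lower bound [6, Theorem 5], following the fixed point argument given there. The fixed point theorem says that for every partial recursive $\psi$ of two variables there are infinitely many $i$ with $\varphi_i=\psi(i,\cdot)$ (cf. [10]). So we can fix $s\ge1$ such that $f_0=\varphi_s$ is the constant function $2^s$. Clearly, $f_0\in\mathcal U_7$. For $R\subseteq X$ and $t\ge1$, let $g_{R,t}$ take the value $3^t$ on $X\setminus R$ and the value $2^s$ everywhere else.

**Lemma 2.** *If $R_1,R_2,\ldots$ is a computable sequence of subsets of $X$ of size at most 2, then $g_{R_t,t}\in\mathcal U_7\setminus\{f_0\}$ for some $t\ge 1$.*

*Proof.* Choose $t\ge1$ with $\varphi_t=g_{R_t,t}$ by the fixed point theorem. The three lines through a point outside $R_t$ are otherwise disjoint, so one of them misses $R_t$. On this line $g_{R_t,t}$ has the value $3^t$. Every monochromatic line meets it and so has the same value. Hence (A) and (B) hold, and $g_{R_t,t}\ne f_0$. ∎

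**Theorem 1** (Freivalds and Zeugmann [6])**.** *Two queries do not suffice for a nondeterministic QIM to learn $\mathcal U_7$.*

*Proof.* Suppose they do. Take a path with a correct output for $f_0$, and let $R$ be the set of points of $X$ that it queries. Lemma 2, with all $R_t=R$, yields another function in $\mathcal U_7$ that gives the same answers. For this function the output is incorrect. ∎

Now we come to the main theorem.

**Theorem 2** (cf. [6, Theorem 9])**.** *Let $p$ be any prime. Then a $p$-ultrametric QIM learns $\mathcal U_7$ with $p$-probability 1 with 2 queries. Moreover, this QIM is register-free, and on every $f\in\mathcal U_7$ one leaf has total amplitude 1 and any other leaf has total amplitude 0.*

*Proof.* Let $f\in\mathcal U_7$ and $V=f(X)$, so that $|V|\le2$. By Lemma 1 and (B), $f$ has a constant value $u$ on some line $K$, and $\varphi_{e(u)}=f$.

*The guesses.* Run the programs $e(v)$, $v\in V$, in parallel on all points, by a schedule that depends only on the set $V$. Stop at the first $c\in V$ and line $L$ for which $\varphi_{e(c)}$ is found to be defined and constant on $L$. The search ends, because $u$ and $K$ qualify.

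Let $a$ be the least point of $L$, and let $b$ be the least point of $L$ with $f(b)=u$. The point $b$ exists because $L$ meets $K$. Our successive guesses are $f(0)$, $f(a)$, $f(b)$. For $x,y\in X$ put

$$
h(x,y)=\begin{cases} f(y), & \text{if } (x,y)=(0,a)\text{ or }(x,y)=(a,b);\\ f(x), & \text{otherwise.}\end{cases}
$$

*The two queries $x$ and $y$ suffice to compute $h(x,y)$.* If the answers are equal, return their common value. Otherwise they reveal $V$, so we can carry out the search and obtain $c$, $L$ and $a$.

- If $x$ and $y$ are not both on $L$, then $(x,y)\neq(a,b)$, and knowing $a$ is enough.
- If both are on $L$, then $f$ is not constant on $L$, while $\varphi_{e(c)}$ is. So $u$ is the element of $V$ other than $c$. We thus have a program for $f$, and we find $b$ by running it on $L$.

*The learner.* At the root, start one path of amplitude $1$ that returns $f(0)$. For every $(x,y)\in X^2$, start also a path of amplitude $1$ that returns $h(x,y)$ and a path of amplitude $-1$ that returns $f(x)$. These amplitudes add up to 1, and every path halts after at most two queries. All paths returning the same value $v$ are joined in a leaf $[v]$ with output $e(v)$.

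The total amplitudes of the leaves are the coefficients of the formal sum

$$
\begin{aligned}
&[f(0)]+\sum_{x,y\in X}\bigl([h(x,y)]-[f(x)]\bigr)\\
&\qquad=[f(0)]+\bigl([f(a)]-[f(0)]\bigr)+\bigl([f(b)]-[f(a)]\bigr)=[u].
\end{aligned}
$$

(If the pairs $(0,a)$ and $(a,b)$ coincide, both differences are zero.) So the only output is the correct program $e(u)$, and its $p$-probability is $\|1\|_p=1$. ∎

Next we turn to larger planes. A *projective plane of order $q$* has $m=q^2+q+1$ points and equally many lines. Each line has $q+1$ points and each point is on $q+1$ lines. Two distinct points lie on exactly one line, and two distinct lines share exactly one point.

Given such a plane on $X=\{0,\ldots,m-1\}$, the class $\mathcal U_m$ of [6] consists of all $f\in\mathcal R$ that satisfy (A) and have on some line a constant value $u$ with $\varphi_{e(u)}=f$. In the next theorem the upper bound was known for $q\le4$ [6, Theorems 9 and 15, Corollary 1], and the lower bound is [6, Theorem 12].

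**Theorem 3.** *For every projective plane of order $q$ and every prime $p$, a $p$-ultrametric QIM learns $\mathcal U_m$ with $p$-probability 1 with 2 queries. Every nondeterministic QIM for $\mathcal U_m$ needs at least $q+1$ queries.*

*Proof.* The line $K$ now exists by the definition of the class. Beyond that, the proof of Theorem 2 uses only (A) and the fact that any two lines meet, so it applies verbatim. A set of at most $q$ points misses one of the $q+1$ lines through any point outside it. Hence the proofs of Lemma 2 and Theorem 1 apply to sets of size at most $q$ and to $q$ queries. ∎

Our learner runs programs taken from the answers, so it may fail to halt on functions outside the class. Definition 2 asks nothing about such functions. Still, one may wonder whether the simulation can be dropped as well. Our last result shows that a register-free learner cannot be made to halt everywhere. The proof uses the polynomial method (cf. Beals et al. [2] and de Wolf [11]).

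**Theorem 4.** *No register-free $p$-ultrametric QIM with rational amplitudes both learns $\mathcal U_7$ with $p$-probability 1 with 2 queries and has a finite computation on every $f\in\mathcal R$.*

*Proof.* Suppose that $M$ does both. On $f_0$, some leaf $\lambda$ has nonzero total amplitude and outputs a program for $f_0$. Let $A_t(R)$ be the total amplitude of $\lambda$ on $g_{R,t}$, taken to be 0 if no path reaches $\lambda$. We can compute it from $t$ and $R$ by simulating $M$.

Fix $t$, and let $z_x\in\{0,1\}$ indicate whether $x\in R$. Each possible path to $\lambda$ contributes to $A_t(R)$ a constant times at most two factors of the form $z_x$ or $1-z_x$. Hence $A_t$ is given by a multilinear polynomial of degree at most 2. This polynomial is nonzero, since $g_{X,t}=f_0$.

Take a monomial of least degree with a nonzero coefficient, and let $R$ be the set of indices of its variables. Then $|R|\le2$, and $A_t(R)$ equals that coefficient. So a finite search finds, for each $t$, a set $R_t$ with $|R_t|\le 2$ and $A_t(R_t)\ne0$. By Lemma 2, $M$ outputs a program for $f_0$ on some other function in $\mathcal U_7$, a contradiction. ∎

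## 4. Conclusions

The theorem of Freivalds and Zeugmann follows from two observations. A path that sees two different values on $X$ knows both candidate programs. If it sees them on a line where one candidate is constant, it also knows which candidate is right. These observations allow two revisions of an initial guess, and the amplitudes $\pm1$ cancel the superseded guesses.

Neither the prime $p$ nor the size of the lines enters the argument. Two ultrametric queries therefore suffice for all the classes $\mathcal U_m$, while their nondeterministic query complexity is unbounded.
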